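\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{multirow}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{A}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{Accelerated Methods with Compression beyond the Square-Root Speedup for Horizontal and Vertical Federated Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $n$ workers and condition number $\kappa$, the best accelerated methods with unbiased compression send about $1+\sqrt{\kappa/n}$ vectors per worker. We reduce this average to $1+\sqrt{\rho\kappa}/n$, up to logarithmic factors. Here $\rho$ measures by how much the curvature of a local function can exceed that of the average. Every problem has $\rho\le n$, and $\rho$ stays bounded as $n$ grows when the local data distributions overlap. In that case the speedup is linear in $n$. The result holds for arbitrary smooth convex local functions with a strongly convex average, and it does not depend on the dimension. A lower bound for zero-respecting methods matches it up to logarithms. For vertically partitioned data with $s$ samples, the same method lowers the number of scalars sent by each worker from $s+\sqrt{s\kappa}$ to $s+\sqrt{\rho\kappa}$, again up to logarithms, where now $\rho\le s$. The main tool is a Jensen inequality for subsampled Bregman divergences that remains valid at points depending on the sample.
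\end{abstract}

\section{Introduction}

Federated training is often limited by communication. In the horizontal regime the workers own different samples and exchange gradients. In the vertical regime they own different features of the same samples and exchange partial predictions. In both regimes the traffic can be reduced by replacing each message with a cheap random estimate.

\begin{definition}\label{def:Q}
A random map $Q:\R^d\to\R^d$ is an unbiased compressor with constant $\omega\ge1$ if
\[
\EE\,Q(x)=x,\qquad \EE\|Q(x)\|^2\le\omega\|x\|^2\qquad\text{for all }x\in\R^d.
\]
It has density coefficient $\beta\ge1$ if one uncompressed vector costs as much as $\beta$ compressed messages. Every call of $Q$ uses fresh randomness.
\end{definition}

Stanko, Karimullin, Beznosikov and Gasnikov \cite{stanko} combined such compressors with loopless \texttt{Katyusha}. Their main result (Theorem 1 and Corollary 1 there) is that \texttt{DHPL-Katyusha} needs
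\begin{equation}\label{eq:old}
\cO\left(\left(\sqrt{\kappa}\left(\sqrt{\frac{\beta\omega}{n}}+1\right)+\beta\right)\log\frac1\varepsilon\right)
\end{equation}
iterations, each of which costs $\cO(n)$ compressed messages on average. The price of compression thus decreases like $1/\sqrt n$.

In the worst case this dependence is optimal \cite{he,woodworth}. The hard problems are of a special kind, however: in some directions almost all of the curvature of the objective belongs to one or two workers. Suppose instead that the curvature in every direction is shared by many workers. The local functions may still be very different from each other. We show that the factor $1/\sqrt n$ in \eqref{eq:old} can then be lowered, all the way to $1/n$, and we determine the whole range between these two extremes. Table~\ref{tab} gives a summary.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
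\caption{Complexities for $\beta=\omega$, without logarithmic factors. Information is the average amount sent by a worker under the best tuning. It is counted in vectors (horizontal) or scalars (vertical).}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Regime}&\textbf{Reference}&\textbf{Iterations}&\textbf{Information}\\\hline
\multirow{4}{*}{Horizontal}
&\texttt{ADIANA} \cite{li,he}&$\omega+\sqrt\kappa\,(1+\omega/\sqrt n)$&$1+\sqrt{\kappa/n}$\\\cline{2-4}
&\texttt{DHPL-Katyusha} \cite{stanko}&$\omega+\sqrt\kappa\,(1+\omega/\sqrt n)$&$1+\sqrt{\kappa/n}$\\\cline{2-4}
&\texttt{OLGA} \cite{olga}&$\omega+\sqrt{\delta/\mu}\,(\sqrt\omega+\omega/n^{1/4})$&$1+\sqrt{\delta/\mu}/n^{1/4}$\\\cline{2-4}
&\textbf{This paper}$^{(1)}$&$\omega+\sqrt\kappa\,(1+\omega\sqrt\rho/n)$&$1+\sqrt{\rho\kappa}/n$\\\hline
\multirow{2}{*}{Vertical}
&\texttt{DVPL-Katyusha} \cite{stanko}&$s+\sqrt{s\kappa}$&$s+\sqrt{s\kappa}$\\\cline{2-4}
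&\textbf{This paper}&$s+\sqrt{\rho\kappa}$&$s+\sqrt{\rho\kappa}$\\\hline
\end{tabular}

\smallskip
\parbox{0.95\linewidth}{\footnotesize
$^{(1)}$ An iteration carries $\cO(n)$ compressed messages, as in the other rows, but the method chooses their senders.
\emph{Notation:} $n$ = number of workers, $s$ = number of samples, $\mu$ = strong convexity constant, $\kappa$ = condition number, $\delta$ = bound on $\|\nabla^2f_i-\nabla^2f\|$, $\rho$ = dominance constant (Definition~\ref{def:rho}). Always $\rho\le n$ in the horizontal regime and $\rho\le s$ in the vertical one.}
\end{table}

\subsection{Related works}

\textbf{Acceleration with compression.}
\texttt{ADIANA} was introduced in \cite{li}. He, Huang and Yuan \cite{he} sharpened its analysis to \eqref{eq:old} with $\beta=\omega$ and proved a worst-case lower bound of the same order. The methods of \cite{stanko} are built on \texttt{Katyusha} \cite{katyusha} in its loopless form \cite{kovalev}. All these rates reflect the complexity $n+\sqrt{n\kappa}$ of finite sums \cite{woodworth}.

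\textbf{Similarity.}
Starting with \texttt{DANE} \cite{dane}, many methods have exploited a small additive difference $\delta$ between the Hessians. They include accelerated methods with client sampling \cite{lin} and with compression \cite{olga}. These need $\delta$ to be much smaller than the smoothness constant $L$. Our parameter is multiplicative and one-sided, and $\rho=2$ is compatible with $\delta$ of order $L$.

\textbf{Subsampling.}
For least squares, the number of summands in $\sqrt{n\kappa}$ can be replaced by a statistical condition number (Jain et al.\ \cite{jain}) or by the dimension (Agarwal et al.\ \cite{agarwal}). These are the results closest to ours. They have been extended to linear models whose scalar losses have second derivatives bounded both above and below \cite{agarwal,chen}, so that all Hessians of the objective are comparable to one fixed matrix. Broader classes of problems were left open in \cite{agarwal}. The analysis of statistical preconditioning for non-quadratic losses \cite{spag} rests on concentration of Hessians that is uniform over the domain. We need neither a fixed matrix nor uniform concentration.

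\textbf{Borrowed techniques.}
Our subproblem is the gradient-corrected surrogate of \cite{dane}, built on a subsample as in \cite{agarwal}. We solve it by the compressed iteration of \cite{stanko}, and the analysis of this inner loop follows \cite{kovalev,qian}. The sampling argument uses symmetrization with an offset \cite{liang} and an iteration over independent blocks in the spirit of the golfing scheme \cite{gross}. For quadratics its conclusion is a bound on inversion bias, as studied in \cite{derezinski}. The outer loop is a form of recursive regularization \cite{allenzhu}, arranged like a multigrid W-cycle. The lower bound adapts the split chains of \cite{arjevani,woodworth,he}.

\subsection{Our contributions}

$\bullet$ \textbf{Horizontal regime.}
Up to factors logarithmic in $\kappa$, \texttt{DHPC-Katyusha} replaces $\sqrt{\beta\omega/n}$ in \eqref{eq:old} by $\sqrt{\beta\omega\rho}/n$ (Theorem~\ref{th:main}). This term is smaller by the factor $\sqrt{n/\rho}\ge1$. We use no property of the functions or compressors beyond those used in \cite{stanko}. Without compression the result says that a finite sum can be minimized with $\widetilde\cO(n+\sqrt{\rho\kappa})$ component gradients. To our knowledge, this too is new for general smooth convex summands.

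$\bullet$ \textbf{Lower bound.}
For zero-respecting methods, the dependence on $n$, $\rho$, $\omega$ and $\kappa$ is optimal up to logarithms (Theorem~\ref{th:lower}). In particular, such methods cannot gain anything when $\rho$ is of order $n$.

$\bullet$ \textbf{Vertical regime.}
In the communication model of \cite{stanko}, we replace the term $\sqrt{s\kappa}$ of their second main result by $\sqrt{\rho\kappa}$, up to logarithms (Theorem~\ref{th:vert}).

$\bullet$ \textbf{Scope.}
In the horizontal regime we keep the number of messages per iteration but let a small group of workers send them. Our bounds therefore control total traffic and average upload, and not the largest individual upload. The absolute constants and logarithmic powers are large and have not been optimized. We report no experiments.

\subsection{Technical preliminaries}

\textbf{Notations.}
The norm is Euclidean, $\log$ is the natural logarithm, and $\cO(\cdot)$ hides only absolute constants. The symbol $\widetilde\cO(\cdot)$ also hides logarithms of $\kappa$ and $1/\varepsilon$. For a differentiable function $\phi$ we write
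\[
D_\phi(x,y)=\phi(x)-\phi(y)-\la\nabla\phi(y),x-y\ra .
\]
If $\phi$ is convex and $M$-smooth, then $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2MD_\phi(x,y)$.

\section{Horizontal Case}

Worker $i$ holds a function $f_i$, and the common task is
\begin{equation}\label{eq:hor}
\min_{x\in\R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big].
\end{equation}
As in \cite{stanko}, all messages are broadcast and the workers share a random seed. A compressed message has cost $1$ and an uncompressed vector has cost $\beta$. An iteration of \texttt{DHPL-Katyusha} then has expected cost $2n$. Our method has a load parameter $m\in\{1,\dots,n\}$, and each of its iterations has expected cost at most $2m$. An exchange of all $n$ uncompressed gradients is counted as $\lceil n\beta/m\rceil$ iterations. The choice $m=n$ is the one to compare with \eqref{eq:old}.

\begin{assumption}\label{as:smooth}
Each $f_i$ is convex and $L_i$-smooth, with $L_i>0$. We put $L=\frac1n\sum_iL_i$.
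\end{assumption}

\begin{assumption}\label{as:sc}
The average $f$ is $\mu$-strongly convex, with $\mu>0$. We denote its minimizer by $x^*$ and put $\kappa=L/\mu$ and $\Lambda=\log_2(16\kappa)$.
\end{assumption}

In \cite{stanko} all $L_i$ are equal. Convexity of the $f_i$ is not listed among the assumptions there, but it is used in the proof of the variance bound.

\begin{definition}\label{def:rho}
Let $\rho_1,\dots,\rho_n\in[0,n]$ be numbers such that every function $\rho_if-f_i$ is convex. We call $\rho=\frac1n\sum_i\rho_i$ a \emph{dominance constant} of the problem.
\end{definition}

Equivalently, $f_i$ is $\rho_i$-smooth relative to $f$ in the sense of \cite{lu}. For twice differentiable functions this reads $\nabla^2f_i(x)\preceq\rho_i\nabla^2f(x)$ for all $x$. The definition excludes no problem: $nf-f_i=\sum_{j\ne i}f_j$ is convex, so $\rho_i=n$ is always admissible. Averaging over $i$ shows that $(\rho-1)f$ is convex, so $\rho\ge1$.

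For an example, let $f_i(x)=\EE_{\xi\sim\mathcal P_i}\ell(x,\xi)$ with a loss $\ell$ that is convex in $x$, and let $\mathcal P=\frac1n\sum_i\mathcal P_i$. If $\mathcal P_i\le\rho_i\mathcal P$, then $\rho_if-f_i$ is an integral of convex functions against a nonnegative measure, and hence convex. Suppose in particular that the workers mix the same $C$ class distributions in arbitrary proportions $\pi_{ic}$, with overall proportions $\pi_c>0$. Then $\rho_i=\max_c\pi_{ic}/\pi_c$ is admissible, and
\[
\rho\le\frac1n\sum_{i=1}^n\sum_{c=1}^C\frac{\pi_{ic}}{\pi_c}=C\qquad\text{for every }n.
\]

\subsection{Introduction of \texttt{DHPC-Katyusha}}

Define a distribution $q$ on the workers and rescaled functions $\varphi_i$ by
\[
q_i=\frac1{2n}\Big(\frac{L_i}L+\frac{\rho_i}\rho\Big),\qquad\varphi_i=\frac{f_i}{nq_i}.
\]
Since $L_i/(nq_i)\le2L$ and $\rho_i/(nq_i)\le2\rho$, we have
\begin{equation}\label{eq:phi}
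\EE_{i\sim q}\,\varphi_i=f,\qquad\varphi_i\text{ is convex and }2L\text{-smooth},\qquad2\rho f-\varphi_i\text{ is convex}.
\end{equation}
A \emph{committee} is a list $S=(i_1,\dots,i_b)$ of independent draws from $q$. We write $\varphi_S=\frac1b\sum_k\varphi_{i_k}$, $D_S=D_{\varphi_S}$ and $D_i=D_{\varphi_i}$. For an accuracy $\eta\in(0,\frac12]$ we use the size
\begin{equation}\label{eq:b}
b=Tb_0,\qquad T=1+\lceil\log_2(4\kappa)\rceil,\qquad b_0=\Big\lceil\frac{128\rho}{\eta^2}\log\frac{128\kappa}\eta\Big\rceil .
\end{equation}

The basic step (Algorithm~\ref{alg:com}) approximately minimizes $f+\chi$, where $\chi$ is a quadratic regularizer known to everyone. All workers report their gradients once, at an anchor point $a$. A committee then minimizes $h+\chi$ on its own, where
\begin{equation}\label{eq:h}
h(x)=f(a)+\la\nabla f(a),x-a\ra+D_S(x,a).
\end{equation}
The saving comes from the reference point $w^k$. Updating it involves at most $b$ workers instead of $n$, so it can be updated more often at the same cost.

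\begin{algorithm}[ht]
\caption{\texttt{Committee}$(\chi,a,\eta)$}\label{alg:com}
\textbf{Input:} a quadratic $\chi$ with Hessian $\lambda I$, $\lambda\ge\mu/4$; an anchor $a$; an accuracy $\eta\in(0,\frac12]$.\\
\textbf{Parameters:} $b$ from \eqref{eq:b}, $B=\min\{b,n\}$, $p=\min\{1,\frac m{\beta B}\}$, $\widetilde L=4L+\frac{8L\beta\omega B}{m^2}$,\\
$\theta_1=\min\{\frac p2,(\lambda/\widetilde L)^{1/2}\}$, $\theta_2=\frac p2$, $N=\lceil\frac2{\theta_1}\log\frac4\eta\rceil$.
\begin{algorithmic}[1]
\State Every worker broadcasts $\nabla f_i(a)$
\State Draw a committee $S$ of size $b$, define $h$ by \eqref{eq:h}, and set $y^0=z^0=w^0=a$
\For{$k=0,\dots,N-1$}
\State $x^k\gets\theta_1z^k+\theta_2w^k+(1-\theta_1-\theta_2)y^k$
\If{$p<1$}
\State Draw $j_1,\dots,j_m$ independently and uniformly from the list $S$
\State For each $l$, worker $j_l$ broadcasts $g_l^k=Q\big(\nabla\varphi_{j_l}(x^k)-\nabla\varphi_{j_l}(w^k)\big)$
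\State $g^k\gets\nabla h(w^k)+\frac1m\sum_{l=1}^mg_l^k$
\Else
\State The members of $S$ broadcast $\nabla f_i(x^k)$, and $g^k\gets\nabla h(x^k)$
\EndIf
\State $z^{k+1}\gets\argmin_u\big\{\la g^k,u\ra+\chi(u)+\frac{\theta_1\widetilde L}2\|u-z^k\|^2\big\}$
\State $y^{k+1}\gets x^k+\theta_1(z^{k+1}-z^k)$
\State With probability $p$: $w^{k+1}\gets y^k$, and the members of $S$ broadcast $\nabla f_i(y^k)$
\State Otherwise: $w^{k+1}\gets w^k$
\EndFor
\State \Return $y^N$
\end{algorithmic}
\end{algorithm}

This step turns an anchor with a small gradient into a point close to the minimizer. It cannot simply be repeated, because passing from distance back to gradient may lose a factor $\kappa$. We recover a small gradient by solving a more strongly regularized problem recursively. Put $\lambda_{-1}=0$ and, for $j\ge0$,
\begin{equation}\label{eq:levels}
t_j=2^{(10/9)^j},\qquad\lambda_j=\frac{\mu t_j}8,\qquad\eta_j=\frac1{729}\Big(\frac{\lambda_j}{\lambda_{j+1}}\Big)^4=\frac{t_j^{-4/9}}{729}.
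\end{equation}
Let $J$ be the first index with $\lambda_J\ge2L$. The regularization grows doubly exponentially, so the recursion has depth $\cO(\log\Lambda)$. Deeper levels need larger committees, and their better conditioning pays for this. We call the resulting method \texttt{Distributed Horizontally Partitioned Committee Katyusha}.

\begin{algorithm}[ht]
\caption{\texttt{DHPC-Katyusha}}\label{alg:main}
\textbf{Input:} a starting point $X^0\in\R^d$.
\begin{algorithmic}[1]
\For{$r=0,1,2,\dots$}
\State $X^{r+1}\gets\texttt{Cycle}_0(0,X^r)$
\EndFor
\Statex
\Statex \textbf{Procedure} $\texttt{Cycle}_j(\psi,z)$, where $\psi$ is a quadratic with Hessian $\lambda_{j-1}I$:
\State \textbf{if} $j=J$ \textbf{then return} $z$
\State $\chi\gets\psi+\frac{\lambda_j-\lambda_{j-1}}2\|\cdot-z\|^2$
\State $a\gets\texttt{Cycle}_{j+1}(\chi,z)$
\State $z'\gets\texttt{Committee}(\chi,a,\eta_j)$
\State \Return $\texttt{Cycle}_{j+1}(\chi,z')$
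\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}

Assumptions A\ref{as:smooth} and A\ref{as:sc} are in force throughout this subsection. The proofs are in Appendices~\ref{app:aux} and~\ref{app:hor}.

The usual analysis of a subsampled problem would show that $D_S\ge\frac12D_f$ everywhere. This is false here. Let $n$ be even, index the coordinates by the sets $E\subset\{1,\dots,n\}$ of size $n/2$, and take
\[
f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\sum_{E\not\ni i}x_E^2 .
\]
Then $\rho=2$ is admissible. Yet for every committee with at most $n/2$ members there is a coordinate in which it has curvature $\mu$, while $f$ has curvature $(L+\mu)/2$. We prove instead an inequality that compares $D_S$ at a sample-dependent point with $D_f$ at the mean of that point.

\begin{lemma}[Sampled Jensen inequality]\label{lem:jensen}
Let $\eta\in(0,\frac12]$, let $S$ be a committee of size \eqref{eq:b}, and fix $a\in\R^d$. Let $Z=Z(S)\in\R^d$ be any function of $S$ that does not depend on the order of its entries. Then
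\[
D_f(\EE Z,a)\le\frac1{1-\eta}\,\EE D_S(Z,a)+\eta^T\,\EE D_f(Z,a).
\]
\end{lemma}

Applied to the minimizer of $h+\chi$, the lemma shows that subsampling barely lowers the optimal value. This gives the guarantee for one committee step.

\begin{lemma}\label{lem:com}
Let $F=f+\chi$ and let $x_F$ be its minimizer. The output of Algorithm~\ref{alg:com} satisfies
\[
\EE\|y^N-x_F\|^2\le\frac{9\eta}{\lambda^2}\|\nabla F(a)\|^2 .
\]
Each iteration has expected cost at most $2m$, and the number of iterations is
\[
\cO\left(\left(\frac{n\beta}m+\sqrt{\frac L\lambda}\Big(1+\frac{\sqrt{\beta\omega b}}m\Big)\right)\log\frac1\eta\right).
\]
\end{lemma}

The recursion performs the opposite conversion, from distance to gradient.

\begin{lemma}\label{lem:cycle}
Let $0\le j\le J$ and let $\bar x$ minimize $f+\psi$. The output $x^+$ of $\texttt{Cycle}_j(\psi,z)$ satisfies
\[
\EE\|\nabla(f+\psi)(x^+)\|^2\le\tfrac94\lambda_j^2\|z-\bar x\|^2 .
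\]
\end{lemma}

\begin{theorem}\label{th:main}
Let A\ref{as:smooth} and A\ref{as:sc} hold, and let $\rho$ be a dominance constant of \eqref{eq:hor}. For every unbiased compressor and every $m\in\{1,\dots,n\}$, \texttt{DHPC-Katyusha} satisfies
\[
\EE\big[f(X^r)-f(x^*)\big]\le4^{-r}\big(f(X^0)-f(x^*)\big),\qquad
\EE\|X^r-x^*\|^2\le4^{-r}\|X^0-x^*\|^2 .
\]
For $\varepsilon\in(0,\frac12]$, both errors are reduced by the factor $\varepsilon$ within
\[
K=\cO\left(\left(\sqrt\kappa\Big(\frac{\sqrt{\beta\omega\rho}}m\,\Lambda+1\Big)+\frac{n\beta}m\,\Lambda^8\right)\log\frac1\varepsilon\right)
\]
iterations, each of expected cost at most $2m$.
\end{theorem}

The information sent per worker, in uncompressed vectors, is the total cost divided by $n\beta$. Its expectation is at most $2mK/(n\beta)$, which gives the following.

\begin{corollary}\label{cor}
With $m=n$, the load of \texttt{DHPL-Katyusha}, the number of iterations is
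\[
\cO\left(\left(\sqrt\kappa\Big(\frac{\sqrt{\beta\omega\rho}}n\,\Lambda+1\Big)+\beta\Lambda^8\right)\log\frac1\varepsilon\right).
\]
With any $m\le\min\{n,\sqrt{\beta\omega\rho}\}$, the expected information sent per worker is
\[
\cO\left(\left(\frac{\sqrt{\rho\kappa}}n\sqrt{\frac\omega\beta}\,\Lambda+\Lambda^8\right)\log\frac1\varepsilon\right).
\]
\end{corollary}

For instance, let $\beta=\omega$, as for RandK, and let $\rho=\cO(1)$ and $\kappa=n^2$. The bounds of \cite{stanko,he} give about $\sqrt n$ vectors per worker. Corollary~\ref{cor} gives a polylogarithmic number. If all $L_i$ are equal and all $\rho_i$ are equal, then $q$ is uniform and every worker has the same expected upload.

\subsection{Lower bound}

We use a zero-respecting model in the spirit of \cite{arjevani,he}, with senders chosen freely.

\begin{definition}\label{def:zr}
Let $\mathcal I$ be the set of coordinates that were nonzero in some message of an earlier iteration. Let $\mathcal I_i$ be the smallest superset of $\mathcal I$ such that $\nabla f_i$ maps vectors supported on $\mathcal I_i$ to vectors supported on $\mathcal I_i$. A method is \emph{zero-respecting} if worker $i$ submits only vectors supported on $\mathcal I_i$, and the output is supported on the final set $\mathcal I$. The sender of a message, its vector, and whether it is compressed may be chosen adaptively, before the randomness of that call of $Q$ is drawn.
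\end{definition}

Any amount of local computation is allowed. When started at $0$, both \texttt{DHPL-Katyusha} and our method are zero-respecting, since their iterates are linear combinations of broadcast vectors.

\begin{theorem}\label{th:lower}
Let $\rho$ be an even divisor of $n$, and let $\kappa\ge2$, $\varepsilon\in(0,\frac14]$ and $\beta=\omega$. Let $Q$ keep each coordinate with probability $1/\omega$ and multiply it by $\omega$. Suppose that a zero-respecting method achieves $\EE\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$ on all problems, of any dimension, that satisfy A\ref{as:smooth} and A\ref{as:sc} with $L_i=L$ and $\rho_i=\rho$. Then its worst-case expected cost is
\[
\Omega\Big(\omega n+\omega\sqrt{\rho\kappa}\,\log\frac1\varepsilon\Big),
\]
and its worst-case expected number of iterations is $\Omega(\sqrt\kappa\log\frac1\varepsilon)$.
\end{theorem}

With cost $\cO(n)$ per iteration, such a method needs $\Omega\big(\omega+\sqrt\kappa(1+\omega\sqrt\rho/n)\log\frac1\varepsilon\big)$ iterations. Both parts of Corollary~\ref{cor} are therefore tight in this model, up to the powers of $\Lambda$ and the factor $\log\frac1\varepsilon$ on the additive term.

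\section{Vertical Case}

Now the objective is a linear model on $s$ samples,
\begin{equation}\label{eq:vert}
\min_{x\in\R^d}\Big[f(x)=\frac1s\sum_{j=1}^sf_j(x)\Big],\qquad f_j(x)=\mathcal L_j(A_j^Tx),\qquad A_j^Tx=\sum_{i=1}^nA_{ji}^Tx_i .
\end{equation}
Worker $i$ stores the block $x_i$ of the variable and the corresponding block $A_{ji}$ of each feature vector $A_j$. As in \cite{stanko}, the scalar losses $\mathcal L_j$, which include the labels, are known to all workers.

\subsection{Introduction of \texttt{DVPC-Katyusha}}

The vertical method is Algorithm~\ref{alg:main} applied to the $s$ summands of \eqref{eq:vert}, with $Q$ equal to the identity and $m=1$. Committees now consist of samples, and each worker maintains its own block of every iterate. Whenever the algorithm requests $\nabla f_j(x)$, each worker $i$ broadcasts the scalar $A_{ji}^Tx_i$. It then computes its block $\mathcal L_j'(A_j^Tx)A_{ji}$ of the gradient. This is the same kind of communication as in \texttt{DVPL-Katyusha}.

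\subsection{Convergence results}

\begin{assumption}\label{as:vert}
In \eqref{eq:vert}, each $f_j$ is convex and $L_j$-smooth, and $f$ is $\mu$-strongly convex. Here $\kappa=\frac1{s\mu}\sum_jL_j$ and $\Lambda=\log_2(16\kappa)$.
\end{assumption}

\begin{theorem}\label{th:vert}
Let A\ref{as:vert} hold, and let $\rho\le s$ be a dominance constant of the sum \eqref{eq:vert}, with the numbers $L_j$ and $\rho_j$ known to the workers. Then \texttt{DVPC-Katyusha} reduces the expected error by the factor $\varepsilon\in(0,\frac12]$ while every worker sends, in expectation,
\[
\cO\Big(\big(\sqrt{\rho\kappa}\,\Lambda+s\Lambda^8\big)\log\frac1\varepsilon\Big)
\]
scalars.
\end{theorem}

The corresponding bound in \cite{stanko} is $\cO((\sqrt{s\kappa}+s)\log\frac1\varepsilon)$. For the squared loss one may take $\rho_j=sA_j^T(\sum_lA_lA_l^T)^{-1}A_j$, which gives $\rho=d$. Given these leverage scores, we recover the rate $s+\sqrt{d\kappa}$ known for centralized regression \cite{agarwal}. Theorem~\ref{th:vert} also covers losses whose second derivative is not bounded away from zero.

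\appendix
\newpage
\part*{Supplementary Material}

\section{Auxiliary Lemmas}\label{app:aux}

In this section $\eta\in(0,\frac12]$ is fixed. We put $\alpha=\eta/8$ and $\tau_0=\alpha/(16\kappa)$. By \eqref{eq:b},
\begin{equation}\label{eq:b0}
b_0\ge\frac{2\rho}{\alpha^2}\log\frac1{\tau_0}.
\end{equation}
The next lemma is the only step of the convergence proof that uses dominance.

\begin{lemma}\label{lem:signs}
Fix a list $S=(i_1,\dots,i_{b_0})$ and points $x,a\in\R^d$, and let $u_k=\nabla\varphi_{i_k}(x)-\nabla\varphi_{i_k}(a)$. Let $\sigma_1,\dots,\sigma_{b_0}$ be independent uniform signs, and let $Z\in\R^d$ be any function of them. Then
\[
\EE\Big\la\frac1{b_0}\sum_{k=1}^{b_0}\sigma_ku_k,Z\Big\ra\le\alpha\sum_{o\in\{x,a\}}\EE\Big[\frac32D_f(Z,o)+D_S(Z,o)\Big].
\]
\end{lemma}

\begin{proof}
We may assume that all functions are twice continuously differentiable. Indeed, convolving all of them with the same smooth, compactly supported probability density preserves \eqref{eq:phi} and A\ref{as:sc}. The claim involves finitely many values and gradients, and these converge as the support of the density shrinks to $0$.

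\emph{Step 1: a martingale.}
Let $Z_k=\EE[Z\mid\sigma_1,\dots,\sigma_k]$. Then $Z_k=Z_{k-1}+\sigma_kv_k$, where $v_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Hence the left side of the claim equals $\frac1{b_0}\sum_k\EE\la u_k,v_k\ra$.

Let $U$ be independent of the signs, with density $1-|t|$ on $[-1,1]$, and put $Y_k=Z_{k-1}+Uv_k$. For every convex function $\phi$ of class $C^2$,
\begin{gather}
\EE\phi(Y_k)\le\EE\phi(Z_k)\le\EE\phi(Z),\label{eq:m1}\\
\sum_{k=1}^{b_0}\EE\la\nabla^2\phi(Y_k)v_k,v_k\ra=2\big(\EE\phi(Z)-\phi(Z_0)\big).\label{eq:m2}
\end{gather}
To see this, condition on $\sigma_1,\dots,\sigma_{k-1}$ and put $g(t)=\phi(Z_{k-1}+tv_k)$. The function $g(t)+g(-t)$ is nondecreasing for $t\ge0$, which gives the first inequality in \eqref{eq:m1}. The second is Jensen's inequality. Moreover,
\[
\int_{-1}^1(1-|t|)g''(t)\,dt=g(1)+g(-1)-2g(0).
\]
So the $k$-th term in \eqref{eq:m2} is $2\EE[\phi(Z_k)-\phi(Z_{k-1})]$, and the sum telescopes.

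\emph{Step 2: splitting $u_k$ at $Y_k$.}
We have
\[
u_k=\big(\nabla\varphi_{i_k}(Y_k)-\nabla\varphi_{i_k}(a)\big)-\big(\nabla\varphi_{i_k}(Y_k)-\nabla\varphi_{i_k}(x)\big).
\]
It therefore suffices to prove, for any fixed point $o$, that
\begin{equation}\label{eq:Io}
I:=\frac1{b_0}\sum_k\EE\big|\la\nabla\varphi_{i_k}(Y_k)-\nabla\varphi_{i_k}(o),v_k\ra\big|
\le\alpha\,\EE\Big[\frac32D_f(Z,o)+D_S(Z,o)\Big].
\end{equation}
Translate the coordinates so that $o=0$, and write $H_k(\tau)=\nabla^2\varphi_{i_k}(\tau Y_k)$. Then
\[
I\le\frac1{b_0}\sum_k\int_0^1\EE\big|\la H_k(\tau)Y_k,v_k\ra\big|\,d\tau .
\]

\emph{Step 3: the ends of the interval.}
Applying \eqref{eq:m1} and \eqref{eq:m2} to $\phi=\|\cdot\|^2$ shows that $\EE\|Y_k\|^2$ and $\EE\|v_k\|^2$ are both at most $\EE\|Z\|^2$. Each integrand is thus at most $2L\,\EE\|Z\|^2\le4\kappa\,\EE D_f(Z,0)$. The range $\tau\notin[\tau_0,1-\tau_0]$ contributes at most
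\[
8\tau_0\kappa\,\EE D_f(Z,0)=\frac\alpha2\,\EE D_f(Z,0).
\]

\emph{Step 4: the middle of the interval.}
By \eqref{eq:phi} we have $0\preceq H_k(\tau)\preceq2\rho\nabla^2f(\tau Y_k)$. Young's inequality for the form $H_k(\tau)$ gives
\begin{equation}\label{eq:young}
\big|\la H_k(\tau)Y_k,v_k\ra\big|\le\alpha(1-\tau)\la H_k(\tau)Y_k,Y_k\ra+\frac\rho{2\alpha(1-\tau)}\la\nabla^2f(\tau Y_k)v_k,v_k\ra .
\end{equation}
By Taylor's formula, the first term integrates over $[0,1]$ to $\alpha D_{i_k}(Y_k,0)$. By \eqref{eq:m1}, its contribution to $I$ is at most $\alpha\,\EE D_S(Z,0)$.

For the second term, apply \eqref{eq:m2} to the nonnegative convex function $\phi(y)=D_f(\tau y,0)$, whose Hessian is $\tau^2\nabla^2f(\tau y)$. Since $D_f(\cdot,0)$ is convex and vanishes at $0$,
\[
\sum_k\EE\la\nabla^2f(\tau Y_k)v_k,v_k\ra\le\frac2{\tau^2}\,\EE D_f(\tau Z,0)\le\frac2\tau\,\EE D_f(Z,0).
\]
By \eqref{eq:b0}, the second term of \eqref{eq:young} therefore contributes at most
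\[
\frac\rho{\alpha b_0}\,\EE D_f(Z,0)\int_{\tau_0}^{1-\tau_0}\frac{d\tau}{\tau(1-\tau)}
\le\frac{2\rho\log(1/\tau_0)}{\alpha b_0}\,\EE D_f(Z,0)\le\alpha\,\EE D_f(Z,0).
\]
The three contributions add up to the right side of \eqref{eq:Io}.
\end{proof}

\begin{lemma}\label{lem:block}
Let $S$ consist of $b_0$ independent draws from $q$. For every fixed $a\in\R^d$ and every function $Z=Z(S)\in\R^d$,
\[
D_f(\EE Z,a)\le\EE D_S(Z,a)+\eta\,\EE D_f(Z,a).
\]
\end{lemma}

\begin{proof}
Let $x=\EE Z$, which is a deterministic point. Define
\[
\ell_i(z)=D_i(z,a)-D_i(z,x),\qquad\Pi_i(z)=D_i(z,a)+D_i(z,x).
\]
Write $\ell_S,\Pi_S$ for the averages over $S$, and $\ell,\Pi$ for the expectations over $i\sim q$. The function $\ell_i$ is affine with slope $\nabla\varphi_i(x)-\nabla\varphi_i(a)$. The function $\Pi$ is strongly convex, so all maxima below are attained.

For every fixed list $S$,
\begin{equation}\label{eq:offset}
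\EE_\sigma\max_z\Big[\frac1{b_0}\sum_k\sigma_k\ell_{i_k}(z)-\alpha\Big(\frac32\Pi+\Pi_S\Big)(z)\Big]\le0 .
\end{equation}
This is Lemma~\ref{lem:signs} applied to the maximizer, because the constant terms $\sigma_k\ell_{i_k}(0)$ have mean zero.

Let $S'=(i'_1,\dots,i'_{b_0})$ be an independent copy of $S$. Then
\begin{align*}
&\EE\max_z\big[\ell-\ell_S-\alpha(4\Pi+\Pi_S)\big](z)\\
&\qquad\le\EE\max_z\big[\ell_{S'}-\ell_S-\alpha(3\Pi+\Pi_S+\Pi_{S'})\big](z)\\
&\qquad=\EE\max_z\Big[\frac1{b_0}\sum_k\sigma_k(\ell_{i'_k}-\ell_{i_k})-\alpha(3\Pi+\Pi_S+\Pi_{S'})\Big](z)\le0 .
\end{align*}
The first step is Jensen's inequality over $S'$. The equality holds because exchanging $i_k$ and $i'_k$ changes neither the joint distribution nor $\Pi_S+\Pi_{S'}$. In the last step we bound the maximum by a sum of two maxima and use \eqref{eq:offset} for $(S',\sigma)$ and for $(S,-\sigma)$.

Substituting $z=Z(S)$ gives
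\[
\EE\ell(Z)\le\EE\ell_S(Z)+4\alpha\,\EE\Pi(Z)+\alpha\,\EE\Pi_S(Z).
\]
Since $\ell$ is affine, $\EE\ell(Z)=\ell(x)=D_f(x,a)$. Since $\Pi=2D_f(\cdot,a)-\ell$, we get $\EE\Pi(Z)=2\EE D_f(Z,a)-D_f(x,a)$. Finally, $\ell_S+\alpha\Pi_S\le(1+\alpha)D_S(\cdot,a)$ because $\alpha\le1$. Therefore
\[
(1+4\alpha)D_f(x,a)\le(1+\alpha)\,\EE D_S(Z,a)+8\alpha\,\EE D_f(Z,a).
\]
Divide by $1+4\alpha$ and recall that $8\alpha=\eta$.
\end{proof}

\section{Horizontal partition}\label{app:hor}

\subsection{Proof of Lemma~\ref{lem:jensen}}

Cut $S$ into independent blocks $S_1,\dots,S_T$ of size $b_0$, and put $Z^{(l)}=\EE[Z\mid S_1,\dots,S_l]$. Condition on the first $l-1$ blocks, apply Lemma~\ref{lem:block} to $Z^{(l)}$ as a function of $S_l$, and take expectations:
\[
\EE D_f(Z^{(l-1)},a)\le\EE D_{S_l}(Z^{(l)},a)+\eta\,\EE D_f(Z^{(l)},a).
\]
The convex function $D_{S_l}(\cdot,a)$ is determined by $S_1,\dots,S_l$. By the conditional Jensen inequality, $\EE D_{S_l}(Z^{(l)},a)\le\EE D_{S_l}(Z,a)$. As $Z$ does not depend on the order of $S$, the last quantity is the same for all $l$, and so it equals $\EE D_S(Z,a)$. Unrolling from $Z^{(0)}=\EE Z$ to $Z^{(T)}=Z$ gives
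\[
D_f(\EE Z,a)\le(1+\eta+\dots+\eta^{T-1})\,\EE D_S(Z,a)+\eta^T\,\EE D_f(Z,a).
\]
This implies the claim. \qed

\subsection{The inner loop}

The following is the \texttt{L-Katyusha} argument \cite{kovalev,qian,stanko}. We include it because our parameters differ.

\begin{lemma}\label{lem:inner}
Fix $S$, put $G=h+\chi$, and let $u$ minimize $G$. In Algorithm~\ref{alg:com},
\[
\EE\big[G(y^N)-G(u)\big]\le\eta\big(G(a)-G(u)\big).
\]
\end{lemma}

\begin{proof}
We drop the index $k$, write $+$ for $k+1$, and condition on the state at step $k$. Put $\gamma=\theta_1\widetilde L$ and $\theta_3=1-\theta_1-\theta_2\ge0$.

The estimator satisfies $\EE g=\nabla h(x)$. If $p<1$, its $m$ random terms are independent, so
\[
\EE\|g-\nabla h(x)\|^2\le\frac\omega{mb}\sum_{l=1}^b\|\nabla\varphi_{i_l}(x)-\nabla\varphi_{i_l}(w)\|^2
\le\frac{4L\omega}mD_h(w,x)\le\theta_2\widetilde L\,D_h(w,x).
\]
The last step uses $\theta_2=m/(2\beta B)$. If $p=1$, the variance is zero and the final bound holds as well.

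The function $h$ is $2L$-smooth and $L\theta_1\le\gamma/4$. Together with Young's inequality this gives
\[
h(y^+)\le h(x)+\theta_1\la g,z^+-z\ra+\frac1{\widetilde L}\|g-\nabla h(x)\|^2+\frac{\theta_1\gamma}2\|z^+-z\|^2 .
\]
The point $z^+$ minimizes a $(\gamma+\lambda)$-strongly convex function, so
\[
\la g,z^+-u\ra+\chi(z^+)-\chi(u)\le\frac\gamma2\|z-u\|^2-\frac{\gamma+\lambda}2\|z^+-u\|^2-\frac\gamma2\|z^+-z\|^2 .
\]
Also $y^+=\theta_1z^++\theta_2w+\theta_3y$, and hence $\chi(y^+)\le\theta_1\chi(z^+)+\theta_2\chi(w)+\theta_3\chi(y)$. With $\mathbb Z=\frac{\theta_1(\gamma+\lambda)}2\|z-u\|^2$, these inequalities combine to
\begin{align*}
\EE\big[G(y^+)+\mathbb Z^+\big]\le{}&h(x)+\theta_1\la\nabla h(x),u-z\ra+\theta_2D_h(w,x)\\
&+\theta_1\chi(u)+\theta_2\chi(w)+\theta_3\chi(y)+\frac\gamma{\gamma+\lambda}\mathbb Z .
\end{align*}
We have $\theta_1(u-z)=\theta_1(u-x)+\theta_2(w-x)+\theta_3(y-x)$. By convexity, the first three terms on the right are at most $\theta_1h(u)+\theta_2h(w)+\theta_3h(y)$. Writing $\mathbb Y=G(y)-G(u)$ and $\mathbb W=G(w)-G(u)$, we obtain
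\[
\EE\big[\mathbb Y^++\mathbb Z^+\big]\le\theta_3\mathbb Y+\theta_2\mathbb W+\frac\gamma{\gamma+\lambda}\mathbb Z,
\qquad\EE\mathbb W^+=p\mathbb Y+(1-p)\mathbb W .
\]

Let $c=\frac12+\frac{\theta_1}{2p}\le1$ and $\Psi=\mathbb Y+c\mathbb W+\mathbb Z$. Using $\theta_1\gamma\le\lambda$, we find
\[
\theta_3+cp=1-\frac{\theta_1}2,\qquad
\theta_2+c(1-p)=c-\frac{\theta_1}2\le c\Big(1-\frac{\theta_1}2\Big),\qquad
\frac\gamma{\gamma+\lambda}\le\frac1{1+\theta_1}\le1-\frac{\theta_1}2 .
\]
Thus $\EE\Psi^+\le(1-\theta_1/2)\Psi$. At the start, $\mathbb Z^0\le\lambda\|a-u\|^2\le2(G(a)-G(u))$, so $\Psi^0\le4(G(a)-G(u))$. The choice of $N$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:com}}

Let $G=h+\chi$ and let $Z=Z(S)$ be its minimizer. It does not depend on the order of $S$. Put
\[
\Delta=\frac{\|\nabla F(a)\|^2}{2\lambda},\qquad R(x)=F(a)+\la\nabla F(a),x-a\ra+\frac\lambda2\|x-a\|^2 .
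\]
Then $F=R+D_f(\cdot,a)$ and $G=R+D_S(\cdot,a)$. Moreover $R\ge F(a)-\Delta$ and $G(Z)\le G(a)=F(a)$. Hence, for every $S$,
\begin{equation}\label{eq:apriori}
D_S(Z,a)\le\Delta,\qquad\frac\lambda2\|Z-a\|^2\le G(a)-G(Z)\le\Delta .
\end{equation}
As $f$ is $L$-smooth and $\lambda\ge\mu/4$, this also gives $D_f(Z,a)\le4\kappa\Delta$.

We have $\frac1{1-\eta}\le1+2\eta$ and $4\kappa\eta^T\le\eta$. So Lemma~\ref{lem:jensen} yields
\[
D_f(\EE Z,a)\le\EE D_S(Z,a)+3\eta\Delta .
\]
Adding $R(\EE Z)\le\EE R(Z)$, we get $F(x_F)\le F(\EE Z)\le\EE G(Z)+3\eta\Delta$. The point $x_F$ does not depend on $S$, so $\EE G(x_F)=F(x_F)$. By strong convexity of $G$,
\[
\frac\lambda2\,\EE\|Z-x_F\|^2\le\EE\big[G(x_F)-G(Z)\big]\le3\eta\Delta .
\]
Lemma~\ref{lem:inner} and \eqref{eq:apriori} give $\frac\lambda2\EE\|y^N-Z\|^2\le\eta\Delta$. Consequently
\[
\EE\|y^N-x_F\|^2\le\frac{16\eta\Delta}\lambda\le\frac{9\eta}{\lambda^2}\|\nabla F(a)\|^2 .
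\]

The committee has at most $B$ distinct members. Computing $g^k$ costs $m$ if $p<1$, and at most $\beta B\le m$ if $p=1$. Updating $w^k$ costs at most $p\beta B\le m$ in expectation. The number of iterations is $\lceil n\beta/m\rceil+N$. Its stated bound follows from $1/p\le n\beta/m$ and $\widetilde L^{1/2}\le3\sqrt L\,(1+\sqrt{\beta\omega b}/m)$. \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}

We use downward induction on $j$ and write $r=\|z-\bar x\|$. For $j=J$ the output is $z$, and the function $f+\psi$ is smooth with constant $L+\lambda_{J-1}\le\frac32\lambda_J$. This proves the base case.

Let $j<J$ and $F=f+\chi$. The regularizer $\chi$ has Hessian $\lambda_jI$. From $F(x_F)\le F(\bar x)$ and $(f+\psi)(x_F)\ge(f+\psi)(\bar x)$ we get $\|z-x_F\|\le r$. Apply the induction hypothesis, then Lemma~\ref{lem:com}, then the induction hypothesis again, each time conditionally on the past:
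\begin{align*}
\EE\|\nabla F(a)\|^2&\le\tfrac94\lambda_{j+1}^2r^2,\\
\EE\|z'-x_F\|^2&\le9\eta_j\lambda_j^{-2}\,\EE\|\nabla F(a)\|^2,\\
\EE\|\nabla F(x^+)\|^2&\le\tfrac94\lambda_{j+1}^2\,\EE\|z'-x_F\|^2
\le\frac{729\,\eta_j\lambda_{j+1}^4}{16\lambda_j^2}\,r^2=\frac{\lambda_j^2r^2}{16}.
\end{align*}
Strong convexity of $F$ gives $\lambda_j\|x^+-x_F\|\le\|\nabla F(x^+)\|$. Therefore
\[
\|\nabla(f+\psi)(x^+)\|\le\|\nabla F(x^+)\|+\lambda_j\|x^+-z\|\le2\|\nabla F(x^+)\|+\lambda_jr .
\]
By Minkowski's inequality, the root mean square of the right side is at most $\frac32\lambda_jr$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Accuracy.}
Lemma~\ref{lem:cycle} with $j=0$ and $\lambda_0=\mu/4$ gives
\[
\EE\big[\|\nabla f(X^{r+1})\|^2\mid X^r\big]\le\frac9{64}\mu^2\|X^r-x^*\|^2 .
\]
For every $x$ we have $\frac\mu2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac1{2\mu}\|\nabla f(x)\|^2$. So both errors contract in expectation by the factor $9/64<1/4$.

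\emph{Number of iterations.}
One call of $\texttt{Cycle}_0$ makes $2^j$ calls of \texttt{Committee} at level $j$, for each $j<J$. At these levels $t_j<16\kappa$, that is, $(10/9)^j<\Lambda$. From \eqref{eq:b} and \eqref{eq:levels},
\[
\log\frac1{\eta_j}=\cO\big((10/9)^j\big),\qquad b=\cO\big(\rho\,t_j^{8/9}\Lambda^2\big),\qquad\frac L{\lambda_j}=\frac{8\kappa}{t_j}.
\]
By Lemma~\ref{lem:com}, the number of iterations in one call of $\texttt{Cycle}_0$ is at most an absolute constant times
\[
\sum_{j<J}\Big(\frac{20}9\Big)^j\left(\frac{n\beta}m+\sqrt\kappa\,t_j^{-1/2}+\frac{\sqrt{\beta\omega\rho\kappa}}m\,\Lambda\,t_j^{-1/18}\right).
\]
Since $20/9<(10/9)^8$, we have $\sum_{j<J}(20/9)^j=\cO(\Lambda^8)$. The numbers $t_j$ do not depend on the problem and grow doubly exponentially, so $\sum_{j\ge0}(20/9)^jt_j^{-1/18}$ is a finite absolute constant. The displayed sum is therefore
\[
\cO\Big(\frac{n\beta}m\Lambda^8+\sqrt\kappa+\frac{\sqrt{\beta\omega\rho\kappa}}m\Lambda\Big).
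\]
It remains to multiply by the number $\lceil\log_4(1/\varepsilon)\rceil$ of calls. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Let $M$ denote the expected cost of the method on the problem at hand.

\emph{The term $\omega\sqrt{\rho\kappa}$.}
Define $\zeta\in(0,1)$ by
\[
\zeta^{-1/2}-\zeta^{1/2}=\sqrt{\frac{2\rho}{\kappa-1}},
\]
and choose an integer $H$ with $\zeta^{2H}\le\varepsilon$. The variable consists of $\rho/2$ chains $x_c\in\R^H$. For $v\in\R^H$ define the links
\[
e_0(v)=(1-v_1)^2,\qquad e_l(v)=(v_l-v_{l+1})^2\quad(1\le l<H),\qquad e_H(v)=(1-\zeta)v_H^2 .
\]
Split the workers into $\rho$ equal groups, one for each pair of a chain $c$ and a parity $\pi\in\{0,1\}$. A worker of the group $(c,\pi)$ holds
\[
f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_{l\equiv\pi\ (\mathrm{mod}\ 2)}e_l(x_c).
\]
Links of equal parity involve disjoint coordinates, so $f_i$ is $L$-smooth. The average is
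\[
f(x)=\frac\mu2\|x\|^2+\frac{L-\mu}{4\rho}\sum_{c}\sum_{l=0}^He_l(x_c).
\]
It is $\mu$-strongly convex, and $\rho f-f_i$ is convex. The identity $\mu\zeta=\frac{L-\mu}{2\rho}(1-\zeta)^2$ shows that $\nabla f$ vanishes at the point $x^*_{c,l}=\zeta^l$.

Let $P_c$ be the largest position in chain $c$ that has been nonzero in a message, with $P_c=0$ if there is none. Consider a worker of the group $(c,\pi)$. Take the first $P_{c'}$ coordinates of every chain $c'$, and add the coordinate $(c,P_c+1)$ if $P_c<H$ and $P_c\equiv\pi$. The gradient of this worker maps vectors supported on this set to vectors supported on it, so the set contains $\mathcal I_i$.

Hence one message increases $\sum_cP_c$ by at most one. A compressed message does so with conditional probability at most $1/\omega$, and an uncompressed one costs $\omega$. Summing over the messages, we get $\EE\sum_cP_c\le M/\omega$ at termination.

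The output vanishes beyond position $P_c$ of chain $c$. Therefore
\[
\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge\frac2\rho\sum_c\frac{\zeta^{2P_c}-\zeta^{2H}}{1-\zeta^{2H}}\ge\frac2\rho\sum_c\zeta^{2P_c}-\varepsilon .
\]
Jensen's inequality gives $2\varepsilon\ge\zeta^{4M/(\rho\omega)}$. Since $\log(1/\zeta)\le\zeta^{-1/2}-\zeta^{1/2}$, we conclude that
\[
M\ge\frac{\omega\sqrt{\rho(\kappa-1)}}{4\sqrt2}\log\frac1{2\varepsilon}.
\]

\emph{The number of iterations.}
Use the same construction with $2$ in place of $\rho$. This problem also admits the constants $\rho_i=\rho$. Its only chain advances by at most one position per iteration. If $K$ is the number of iterations, then $2\varepsilon\ge\zeta^{2\EE K}$, and so $\EE K\ge\frac14\sqrt{\kappa-1}\,\log\frac1{2\varepsilon}$.

\emph{The term $\omega n$.}
Let $d=n$ and $f_i(x)=\frac\mu2\|x\|^2-\mu x_i$. This problem is admissible, and all coordinates of $x^*$ equal $1/n$. The required accuracy forces $\EE|\mathcal I|\ge(1-\varepsilon)n$ at termination. Here $\mathcal I_i=\mathcal I\cup\{i\}$, so the same counting gives $\EE|\mathcal I|\le M/\omega$. Thus $M\ge\frac34\omega n$.

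The worst-case cost is at least the larger of the two bounds on $M$, and hence at least half of their sum. \qed

\section{Vertical case}

\subsection{Proof of Theorem~\ref{th:vert}}

Apply Theorem~\ref{th:main} to the sum \eqref{eq:vert}, with $s$ in place of $n$ and with $\omega=\beta=m=1$. The stated accuracy is reached at expected cost
\[
\cO\Big(\big(\sqrt\kappa+\sqrt{\rho\kappa}\,\Lambda+s\Lambda^8\big)\log\frac1\varepsilon\Big).
\]
The first term is absorbed by the second because $\rho\ge1$.

It remains to check that one unit of cost corresponds to one scalar per worker. Every regularizer in Algorithm~\ref{alg:main} has a Hessian proportional to the identity. Hence every update is a linear combination of stored vectors and gradients, with coefficients known to all workers, and each worker can perform it on its own block. All random choices come from the shared seed.

A unit of cost is either a gradient $\nabla f_j(x)$ or a difference $\nabla\varphi_j(x^k)-\nabla\varphi_j(w^k)$. In the first case the workers need $A_j^Tx$. In the second they need only $A_j^Tx^k$, because $A_j^Tw^k$ was computed for all $j\in S$ when $w^k$ was set. Either number is obtained by adding one broadcast scalar from each worker. \qed

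\end{document}
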